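# Active multiple matrix completion with unknown sampling distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that completes $K$ matrices on a shared budget can favor those of high rank without knowing the ranks, because the entries it happens to see twice reveal its errors. Locatelli, Carpentier and Valko proved this for uniformly sampled entries. We ask whether such chance repeats remain as useful as repeats requested on purpose when the entries come from an unknown distribution. They do not. For $d\times d$ matrices of binary ratings, with $d$ large and ranks between $2$ and $e^{\sqrt{\log d}}$, splitting the budget evenly is minimax-optimal up to a logarithm. This holds for every loss parameter and every list of ranks known up to order. Behind it is the complete failure of rank-adaptive confidence sets, although estimation keeps its usual rate. In contrast, a small number of requested repeats restores the full active rate. So does a known sampling distribution, or a constant noise variance.

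## 1 Introduction

We study a learner that divides $n$ observations among $K$ matrix completion problems of unknown ranks. It chooses the matrix to sample, but the entry is random. Related allocation problems have been studied for means (Antos et al., 2008) and for linear models (Riquelme et al., 2017). The matrix version is due to Locatelli et al. (2019). Their algorithm, `MALocate`, performs almost as well as a learner that knows the ranks, and can beat the even split by a factor of order $K$.

`MALocate` relies on the confidence sets of Carpentier et al. (2018), which multiply the two residuals at each entry sampled twice. Locatelli et al. describe two sources of such repeats. They may occur by chance, as when a listener meets the same song again, or by design, as when a taster is served the same sample again. Under uniform sampling, the two serve equally well. In these applications, however, some entries are far more popular than others, and their popularity is unknown. Chance repeats then over-represent the popular entries. Can a better algorithm correct for this?

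Earlier work leaves the question open. For *estimation*, arbitrary sampling is known to be nearly harmless when the error is weighted by the sampling distribution (Srebro et al., 2004; see also Foygel et al., 2011, and Klopp, 2014). For *confidence sets*, the closest negative result is that of Carpentier et al. (2018) in the Bernoulli model, which has no repeats. With $T$ observations and unknown variance, coverage up to rank $R$ forces a squared radius of order at least $\sqrt R\,d/T$ per entry. That is far below the estimation rate $Rd/T$, so it leaves room for much adaptation. Lee and Barber (2021) use chance repeats for distribution-free inference in regression without rank constraints, and their lower bound is unchanged if the design is known. In linear regression, an unknown design is known to hinder the estimation of signal strength (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

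We show that no correction is possible when the ranks are small relative to the dimension. With binary ratings and an unknown sampling distribution, coverage up to rank $R$ forces the full squared radius $Rd/T$ on some matrix of rank two. We deduce that no active strategy improves on the even split by more than a logarithm. We also show that the active rate returns if repeats can be requested, if the sampling distribution is known, or if the noise variance is constant.

## 2 Multiple matrix completion with unknown sampling

We first describe one matrix, its estimation and its confidence sets, and then the active problem. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

### 2.1 Single matrix setting

An *instance of rank at most $r$* consists of a matrix $M\in[-1,1]^{d\times d}$ of rank at most $r$ and the law of a pair $(X,Y)\in[d]^2\times[-1,1]$ with

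$$\mathbb E[Y\mid X]=M_X .$$

The law $\pi$ of $X$ is arbitrary and unknown. Observations are independent copies of $(X,Y)$, so an entry drawn twice receives two independent ratings. The error of an estimator is

$$\ell(\widehat M)\triangleq\sum_{e\in[d]^2}\pi_e(\widehat M_e-M_e)^2 .$$

For uniform $\pi$, this is $\|\widehat M-M\|_F^2/d^2$.

An instance is *binary* if $Y\in\{-1,1\}$. Its noise law is then determined by $M$, and its variance $1-M_e^2$ varies with the entry.

### 2.2 Penalized least squares estimator

The following is a standard application of complexity regularization (Barron, 1991). Appendix A.1 gives the proof.

**Proposition 1 (estimation).** *There is an estimator with entries in $[-1,1]$, which uses $t\ge d$ observations and knows neither $\pi$ nor $r$, such that on every instance of rank at most $r$, with $r\ge 1$, with probability at least $1-\delta$,*

$$\ell(\widehat M)\le C\,\frac{rd\log(2t/d)+\log(1/\delta)}{t}.$$

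We make no claim of computational efficiency.

### 2.3 Adaptive confidence sets

A *certificate* for $\widehat M$ is a statistic $B$ such that $\ell(\widehat M)\le B$ with high probability. It is the squared radius of a confidence ball. We call it *adaptive* if it is of order $rd/t$, up to logarithms, on instances of rank $r$.

For uniform $\pi$, Carpentier et al. (2018) obtain an adaptive certificate by averaging $(Y-\widehat M_X)(Y'-\widehat M_X)$ over pairs of ratings of the same entry. For general $\pi$, a rare entry is repeated with probability of order $(t\pi_e)^2$. That average therefore weights it by $\pi_e^2$, whereas the error weights it by $\pi_e$.

### 2.4 Active multiple matrix completion

There are $K$ instances of dimension $d$, each with its own sampling distribution. In each of $n$ rounds, the learner selects an instance and receives a fresh observation from it. It then returns $K$ estimators, with errors $\ell_1,\dots,\ell_K$, and suffers

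$$\mathcal L_n^p\triangleq\|(\ell_1,\dots,\ell_K)\|_p,\qquad p\in[1,\infty].$$

A *requested repeat* is a second, independent rating of the entry just drawn, and costs one round. Requested repeats are unavailable unless we say otherwise.

Let $\mathbf r=(r_1,\dots,r_K)$, with $r_k\ge1$, bound the ranks. By Proposition 1, for $n\ge Kd$ the even split achieves, with probability at least $1-\delta$,

$$\mathcal L_n^p\le C\,\frac{Kd\,\|\mathbf r\|_p}{n}\left(\log\frac{2n}{Kd}+\frac{\log(K/\delta)}{d}\right).\tag{1}$$

Under uniform sampling, `MALocate` replaces $K\|\mathbf r\|_p$ by the smaller quantity $\|\mathbf r\|_{p/(p+1)}$, up to logarithms. Here $p/(p+1)=1$ when $p=\infty$.

## 3 `MALocate` with general certificates

Our positive results keep the index and the doubling schedule of Locatelli et al. (2019). Only the estimator and the certificate change. A *phase of size $t$* fits the estimator of Proposition 1 on $t$ fresh observations, and then computes a certificate from at most $2t$ more. We charge it $3t$ rounds.

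**Algorithm 1.**

1. Run a phase of size $t_k=d$ on every matrix $k$.
2. For each $k$, let $B_k$ be its smallest certificate so far, and keep the corresponding estimator.
3. Select $m\in\arg\max_k B_k\,t_k^{-1/p}$.
4. If the budget allows a phase of size $2t_m$, double $t_m$, run that phase on matrix $m$, and return to step 2. Otherwise output the kept estimators.

**Estimating the error.** Write $\xi=Y-\widehat M_X$ for a residual. We consider four situations, with details in Appendix A.2.

- **(a) Repeats can be requested.** We average $\xi\xi'$ over $(t/d)^2$ requested pairs.
- **(b) The sampling distributions are known.** We weight each chance repeat at $e$ by $1/\pi_e$. This is a U-statistic in the manner of Robins and van der Vaart (2006).
- **(c) Within each instance, $\mathrm{Var}(Y\mid X)$ is an unknown constant.** Chance repeats estimate this constant wherever they fall, and we subtract it from the average of $\xi^2$.
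- **(d) No further assumption holds.** We pass from the weights $\pi_e^2$ to $\pi_e$ by the Cauchy–Schwarz inequality, following the approach of Lee and Barber (2021).

## 4 Analysis

We first bound the loss of Algorithm 1. We then state the main result, a lower bound for all strategies in situation (d).

### 4.1 Upper bound on the loss

**Theorem 1.** *Let $24Kd\le n\le d^2$, $\delta\in(0,1)$ and $\iota\triangleq\log(n/(d\delta))$. In each of the situations (a), (b) and (c), Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal L_n^p\le C\,\iota\,\frac{d\,\|\mathbf r\|_{p/(p+1)}}{n}.$$

*In situation (a), it requests at most $(n/d)^2$ repeats. In situation (d), the bound holds with each $r_k$ replaced by $\sqrt{r_kd}$.*

The proof is in Appendix A. Non-uniform sampling is thus no obstacle in itself. In situation (d), however, the guarantee can improve on (1) only through ranks of order $\sqrt d$ or more.

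### 4.2 Lower bound

**Theorem 2.** *There are numerical constants $c,C$ with the following property. Let $\mathbf r\in\{2,\dots,R\}^K$, $d\ge R^C$ and $n\ge KR^2d$, and set*

$$\gamma\triangleq\exp\left(-C\,\frac{\log^2R}{\log d}\right).$$

*For every $p\in[1,\infty]$ and every active strategy, there are $K$ binary instances, with ranks bounded by a permutation of $\mathbf r$, on which with probability at least $0.9$,*

$$\mathcal L_n^p\ \ge\ c\,\gamma\,\frac{Kd\,\|\mathbf r\|_p}{n}.$$

The strategy may know $p$ and $\mathbf r$. When $\log R\le\sqrt{\log d}$, the factor $\gamma$ is bounded below by a constant, and the theorem matches (1) up to the logarithmic factor. When $R=d^{\varepsilon}$, it matches up to a further factor $R^{C\varepsilon}$.

For example, take $p=\infty$, $\mathbf r=(K,2,\dots,2)$, $n=K^3d$ and $d$ large. Every strategy that relies on chance repeats has worst-case loss at least $c/K$. With at most $K^6$ requested repeats, a number independent of $d$, Algorithm 1 has loss $O(\log K/K^2)$.

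Theorem 2 follows from priors under which all ranks look alike, while each remains hard to estimate.

**Proposition 2 (indistinguishable ranks).** *Let $R\ge2$, $d\ge R^C$, and let $T\ge R^2d$ be an integer. There are priors $\nu_2,\dots,\nu_R$, with $\nu_\rho$ supported on binary instances of rank at most $\rho$, such that:*

1. *the marginal laws of $T$ observations under any two of these priors are within total variation distance $0.01$;*
2. *under $\nu_\rho$, every possibly randomized estimator based on $T$ observations has $\ell(\widehat M)\ge c\gamma\rho d/T$ with probability at least $0.99$.*

**Corollary 1 (no adaptive confidence sets).** *Under the same conditions, suppose that $(\widehat M,B)$ is computed from $T$ observations, and that $\mathbb P(\ell(\widehat M)\le B)\ge0.9$ on every binary instance of rank at most $R$. Then, on some binary instance of rank at most two,*

$$\mathbb P\left(B\ge c\gamma\,\frac{Rd}{T}\right)\ge0.88 .$$

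Indeed, this event has probability at least $0.89$ under $\nu_R$, and hence at least $0.88$ under $\nu_2$.

We prove Proposition 2 and Theorem 2 in Appendix B. The intuition is as follows. View entries as edges between rows and columns. Below the estimation threshold, the ratings of a random low-rank matrix differ from coin flips only along cycles, and a repeat acts as a cycle of length two. Short cycles carry most of this information, so we support $\pi$ on a graph that has none. This makes repeats more frequent, and on their own they would reveal the rank. We cancel their information by making a few entries more popular, with probabilities that depend on their values.

The proof builds on three known techniques. The cancellation is a form of moment matching for Poisson mixtures (Valiant and Valiant, 2011; Wu and Yang, 2016). The graph comes from the deletion method of Erdős (1959). The role of cycles and the truncated second moment are familiar from community detection (Mossel et al., 2015; Banks et al., 2016).

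## 5 Conclusion and discussion

Chance repeats and requested repeats are interchangeable under uniform sampling. Under unknown sampling, in the range of Theorem 2 with $\log R\le\sqrt{\log d}$, the former yield at most a logarithmic minimax gain over the even split, while the latter yield the whole active gain.

Several cases remain open. Our lower bound does not cover rank one. It weakens as $R$ becomes polynomial in $d$, and we have not determined the exact rate between that range and the range $R\gg\sqrt d$, where Theorem 1 makes use of chance repeats. Our hard sampling distributions are also sparse and depend on the matrix. The lower bound says nothing about structured families such as product distributions.

## Appendix A. Upper bound for Algorithm 1

### A.1 Proof of Proposition 1

Choose a basis of the row space of $M$, among its rows, of maximal volume. By Cramer's rule, and after padding with zeros, $M=A_1A_2$ with $A_1\in[-1,1]^{d\times r}$ and $A_2\in[-1,1]^{r\times d}$.

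Let $\mathcal N_r$ be the set of such products whose factors have entries on the grid of mesh $1/\lceil t/d\rceil$, with the product clipped to $[-1,1]$. Then

$$x_r\triangleq\log|\mathcal N_r|+r\le Crd\log(2t/d).$$

Some $F^*\in\mathcal N_r$ is within $\min(2,2rd/t)$ of $M$ in every entry, so $\ell(F^*)\le4rd/t$.

For each $F$, the variable $W_F=(Y-F_X)^2-(Y-M_X)^2$ has mean $\ell(F)$, absolute value at most $4$, and second moment at most $16\ell(F)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ its sample mean satisfies

$$|\overline W_F-\ell(F)|\le\frac{\ell(F)}2+C_1\frac{x_j+\log(2/\delta)}t\qquad\text{for all }j\ge1\text{ and }F\in\mathcal N_j .$$

Let $\widehat M$ minimize the mean squared residual plus $C_1x_j/t$, over $j$ and $F\in\mathcal N_j$. Comparing with $F^*$ gives

$$\frac{\ell(\widehat M)}2\le\frac{3\ell(F^*)}2+2C_1\frac{x_r+\log(2/\delta)}t.\qquad\blacksquare$$

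### A.2 The certificates

**Lemma 1.** *Let $t\le n$ be a multiple of $d$. With probability at least $1-2e^{-3\iota}$, a phase of size $t$ on matrix $k$ gives $\ell(\widehat M)\le B\le c_k/t$. Here $c_k=C\iota r_kd$ in situations (a)–(c), and $c_k=C\iota d\sqrt{r_kd}$ in situation (d).*

*Proof.* By Proposition 1, $\ell\triangleq\ell(\widehat M)\le C\iota r_kd/t$ except with probability $e^{-3\iota}$. Condition on such an $\widehat M$, and put $\Delta=M-\widehat M$. Both $|\xi|$ and $|\Delta_e|$ are at most $2$.

**(a)** The $(t/d)^2\le t$ products $\xi\xi'$ are independent and bounded, with mean $\ell$. By Hoeffding's inequality, we may take for $B$ their average plus $C\sqrt\iota\,d/t$.

In the other situations, let $m$ be the smallest odd integer above $24\iota$, and let $b=\lfloor t/(100m)\rfloor$. If $b<2$, then $B=4\le C\iota/t$ suffices. Otherwise $ct/\iota\le b\le t/\iota\le d^2$, and we draw $m$ blocks of $100b$ observations. It is enough to build from each block a statistic that lies in $[\ell,c_k/t]$ with probability $3/4$. The median of these statistics then lies in the same interval, except with probability $e^{-m/8}\le e^{-3\iota}$.

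**(b)** On $b$ observations, form the U-statistic $Z$ with kernel $\mathbf 1\{X=X'\}\,\xi\xi'/\pi_X$. The kernel has mean $\ell$ and second moment at most $16d^2$. Its conditional mean given one observation is $\xi\Delta_X$, whose second moment is at most $4\ell$. Hence

$$\mathrm{Var}\,Z\le16\ell/b+64d^2/b^2 .$$

With probability $3/4$, we have $|Z-\ell|\le\ell/2+48d/b$. The statistic $2Z+96d/b$ is then as required.

For (c) and (d), we use the first $\mathrm{Poisson}(b)$ observations of the block. The block is long enough with probability at least $0.99$, so we may analyze an untruncated Poisson sample at that cost. The counts $N_e$ are independent Poisson variables with means $\lambda_e=b\pi_e$. We form $\lfloor N_e/2\rfloor$ disjoint pairs at $e$. Their expected number is $\psi(\lambda_e)$, where

$$\psi(\lambda)=\frac\lambda2-\frac{1-e^{-2\lambda}}4,\qquad\frac{\min(\lambda,\lambda^2)}4\le\psi(\lambda)\le\frac\lambda2,$$

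and $\psi$ is convex. The Poisson Poincaré inequality $\mathrm{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2$ gives $\mathrm{Var}\lfloor N_e/2\rfloor\le\min(\lambda_e,\lambda_e^2)$.

**(c)** If $b\le100d$, the constant $4$ is a suitable statistic. Otherwise, the number $N$ of pairs satisfies

$$\mathbb EN\ge d^2\psi(b/d^2)\ge\frac{b^2}{4d^2},\qquad\mathrm{Var}\,N\le4\,\mathbb EN .$$

Thus $N\ge b^2/(8d^2)$ with probability at least $0.99$. Given the counts, the variables $(Y-Y')^2/2$ are independent and bounded, and their mean is the common variance $\sigma^2$. Their average is therefore within $Cd/b$ of $\sigma^2$ with probability $0.9$.

The average of $\xi^2$ over $b$ observations is within $C/\sqrt b\le Cd/b$ of $\ell+\sigma^2$ with probability $0.9$. We subtract the first average from the second and add $2Cd/b$.

**(d)** Let $Z$ be the sum of $\xi\xi'$ over the pairs. Its mean is

$$S=\sum_e\psi(\lambda_e)\Delta_e^2\le b\ell/2\le2d^2 .$$

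Conditioning on the counts gives $\mathrm{Var}\,Z\le8b+16b\le24d^2$, so $|Z-S|\le20d$ with probability at least $0.9$. Separate the entries with $\lambda_e\ge1$ and apply the Cauchy–Schwarz inequality to the others:

$$b\ell\le4S+\Big(\sum_{\lambda_e<1}\lambda_e^2\Delta_e^2\Big)^{1/2}\Big(\sum_e\Delta_e^2\Big)^{1/2}\le4S+4d\sqrt S\le10d\sqrt S .$$

On this event, the statistic $(10d/b)\sqrt{(Z+20d)_+}$ is at least $\ell$. Since $b\ell\le Cr_kd$, it is also at most $C\iota d\sqrt{r_kd}/t$. ∎

### A.3 Proof of Theorem 1

There are at most $(n/d)^2$ possible pairs $(k,t)$. With probability at least $1-\delta$, the conclusion of Lemma 1 therefore holds in every phase, and we work on this event.

Let $\theta=p/(p+1)$, let $t_k$ be the final sizes, and let $\tau$ be the largest final index. If $\tau=0$, the loss is zero. Otherwise, note that indices never increase. A matrix with $t_k>d$ thus had index at least $\tau$ when it was last doubled, so

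$$\tau\le c_k(t_k/2)^{-1/\theta},\qquad\text{that is,}\qquad t_k\le2(c_k/\tau)^\theta .$$

The completed phases cost at most $6\sum_kt_k$, and the refused phase would cost at most as much again. Hence $\sum_kt_k\ge n/12$. Since $Kd\le n/24$, the matrices with $t_k>d$ contribute at least $n/24$ to this sum. It follows that $\tau\le(48/n)^{1/\theta}\|(c_k)_k\|_\theta$, and

$$\mathcal L_n^p\le\|(B_k)_k\|_p\le\tau\Big(\sum_kt_k\Big)^{1/p}\le\frac{48^2\,\|(c_k)_k\|_\theta}{n}.$$

In situation (a), the sum of $(t/d)^2$ over all phases is at most $(n/d)^2$. ∎

## Appendix B. Lower bound

Sections B.1–B.4 prove Proposition 2, and Section B.5 deduces Theorem 2.

We construct instances of dimension $d+1$, which affects only the constants. Fix $\alpha=10^{-8}$ and a sufficiently large numerical constant $C_0$, and assume $d\ge R^{2C_0}$. Set

$$g=\min\left(\lfloor\log_2R\rfloor,\left\lfloor\frac{\log d}{2C_0\log R}\right\rfloor\right),\qquad D=d^{1/(2g)},\qquad s=\alpha R^{-2/g},$$

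$$\eta=\frac{\sqrt s}{R},\qquad\lambda_0=\frac{2R^2}{D},\qquad h=D^{-1/2},\qquad J=4g+3 .$$

Then $g\ge1$, $D\ge R^{C_0}$, and

$$s\ge\frac{\alpha}{16}\exp\left(-8C_0\frac{\log^2R}{\log d}\right).\tag{2}$$

We write $R^{O(1)}$ for a quantity bounded by a fixed power of $R$ whose exponent does not depend on $C_0$. Numerical constants, $1/s$ and $2^J$ are all $R^{O(1)}$. By taking $C_0$ large, we make every term $R^{O(1)}D^{-1/2}$ below smaller than $s$. In particular, $R\lambda_0\le h\le1$.

### B.1 One entry

Fix $\rho\in\{2,\dots,R\}$. Let $u,v$ be independent and uniform on the unit sphere of $\mathbb R^\rho$, and put $z=\rho\langle u,v\rangle$. Then $|z|\le R$, $\mathbb Ez=0$ and $\mathbb Ez^2=\rho$. The law of $z$ is unchanged if we condition on $u$ or on $v$.

The density of $\langle u,v\rangle$ at $x$ is $\kappa_\rho(1-x^2)^{(\rho-3)/2}$, where $0.3\le\kappa_\rho\le\sqrt\rho$. The density $\omega$ of $z$ therefore satisfies

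$$\omega\ge\frac1{7R}\ \text{ on }[-1,1],\qquad\sup_x\mathbb P(|z-x|\le\alpha\sqrt\rho)\le2\sqrt\alpha .\tag{3}$$

The second bound follows from $\kappa_\rho\le\sqrt\rho$ when $\rho\ge3$, and from the arcsine law when $\rho=2$.

An entry will have mean rating $\eta z\in[-\frac12,\frac12]$ and a random sampling intensity $\lambda$. The following function determines the law of $\lambda$.

**Lemma 2.** *There is a positive $q=R^{O(1)}/D$, independent of $\rho$, and a polynomial $f_\rho$ with $|f_\rho|\le q/2$ on $[0,1]\times[-1,1]$, such that for $0\le m,b\le J$,*

$$\int_0^1\!\!\int_{-1}^1x^mz^bf_\rho(x,z)\,dz\,dx=\begin{cases}\frac12e^{-\lambda_0}(\lambda_0/h)^m\,\mathbb Ez^b&\text{if }m\ge2\text{ and }b\le m,\\[2pt]0&\text{otherwise.}\end{cases}$$

*Proof.* Every prescribed value has modulus at most $(R\lambda_0/h)^2=4R^6/D$. These values define a linear functional on the polynomials of degree at most $J$ in each variable. Let $f_\rho$ be the polynomial in that space that represents the functional.

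Expand $f_\rho$ in products of Legendre polynomials for the two intervals. Up to degree $J$, each Legendre polynomial is bounded by $1$, has squared norm at least $1/(2J+1)$, and has coefficients whose absolute values sum to at most $6^J$. Hence

$$|f_\rho|\le(J+1)^2(2J+1)^2\,36^J\cdot4R^6/D .$$

We define $q$ as twice the right-hand side. ∎

Given $z$, draw $\lambda$ as follows.

- With probability $1/2$, the entry is *light* and $\lambda=\lambda_0$.
- If $|z|\le1$, the entry may be *heavy*. In that case $\lambda=hx$, where $x\in[0,1]$ has the sub-probability density $e^{hx}(q-f_\rho(x,z))/\omega(z)$.
- With the remaining probability, $\lambda=0$.

By (3), the heavy case has probability at most $30Rq\le1/2$, so this law is well defined. We always have $\lambda\le h$, and

$$\mathbb E[\lambda\mid z]\le\lambda_0/2+30Rqh\le\lambda_0 .\tag{4}$$

The entry receives $\mathrm{Poisson}(\lambda)$ independent binary ratings of mean $\eta z$. They form a *word* $y=(y_1,\dots,y_m)$, which may be empty. Let $P_z$ be the law of the word given $z$, and let $Q_\rho=\int P_z\,\omega(z)\,dz$. For $m\ge1$,

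$$P_z(y)=\frac{A_m(z)}{m!}\prod_{l=1}^m\frac{1+\eta zy_l}2,$$

where

$$A_m(z)=\frac{e^{-\lambda_0}\lambda_0^m}2+\frac{h^m\,\mathbf 1\{|z|\le1\}}{\omega(z)}\int_0^1x^m\big(q-f_\rho(x,z)\big)\,dx .$$

Define

$$\phi_z=\frac{P_z}{Q_\rho}-1,\qquad H(z,z')=D\,\mathbb E_{Q_\rho}[\phi_z\phi_{z'}].$$

The next lemma says that the heavy entries hide the rank from a single word, while barely changing the dependence between words.

**Lemma 3.** *For all $\rho,\rho'$, we have $\mathrm{TV}(Q_\rho,Q_{\rho'})\le2h^{J+1}$. Moreover,*

$$H(z,z')=szz'+H_0(z,z'),\qquad|H_0|\le s .$$

*Proof.* For a word of length $m\ge1$, the number $Q_\rho(y)$ is a linear combination of the integrals $\int z^bA_m\,\omega$ with $b\le m$. Its coefficients do not depend on $\rho$.

For $2\le m\le J$, the contribution of $f_\rho$ to these integrals cancels that of the light entries, by Lemma 2. What remains is $qh^m\iint x^mz^b$, which does not depend on $\rho$. For $m=1$, the function $f_\rho$ contributes nothing, and only $\mathbb Ez^0=1$ and $\mathbb Ez=0$ enter. So the laws $Q_\rho$ agree on all words of lengths $1,\dots,J$. Longer words have total probability at most $h^{J+1}$, which proves the first claim.

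For the second claim, we split

$$H(z,z')=D\sum_y\frac{(P_z(y)-Q_\rho(y))(P_{z'}(y)-Q_\rho(y))}{Q_\rho(y)}$$

according to the length of $y$.

*Length zero.* By (4), this term is at most $2D\lambda_0^2=R^{O(1)}/D$ in modulus.

*Length one.* Uniformly in $z$, the number $A_1(z)$ equals $R^2/D$ up to a relative error $R^{O(1)}D^{-1/2}$. Up to the same relative error,

$$P_z(\pm1)=\frac{R^2}{2D}(1\pm\eta z),\qquad Q_\rho(\pm1)=\frac{R^2}{2D}.$$

These two words contribute $R^2\eta^2zz'=szz'$, with an additive error $R^{O(1)}D^{-1/2}$.

*Length $m\ge2$.* Put $\bar A_m=\lambda_0^m+qh^m/(m+1)$. From (3) and $|f_\rho|\le q/2$, we get $A_m(z)\le11R\bar A_m$ and $\int A_m\,\omega\ge\bar A_m/4$. Since $|\eta z|\le1/2$, it follows that $P_z(y)/Q_\rho(y)\le44R\,3^m$. Therefore

$$\sum_{|y|\ge2}\left(\frac{P_z(y)^2}{Q_\rho(y)}+Q_\rho(y)\right)\le CR^2\sum_{m\ge2}\frac{3^m\bar A_m}{m!}\le CR^2(\lambda_0^2+qh^2)=\frac{R^{O(1)}}{D^2}.$$

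By the Cauchy–Schwarz inequality, these words contribute at most $R^{O(1)}/D$.

The total error is $R^{O(1)}D^{-1/2}\le s$. ∎

### B.2 The support

Let $u_1,\dots,u_d,v_1,\dots,v_d$ be independent and uniform on the sphere. They are the rows of two matrices $U$ and $V$. For $e=(i,j)$, put $z_e=\rho\langle u_i,v_j\rangle$.

We identify subsets of $[d]^2$ with bipartite graphs. For such a graph $G$, let $\mathbb P_{\rho,G}$ be the marginal law of the words $(y_e)_{e\in G}$, drawn independently from $P_{z_e}$ given $(U,V)$.

**Lemma 4.** *There is a graph $G$, with $|G|\ge Dd/2$ edges and all row degrees at most $2D$, such that*

$$\mathrm{TV}\big(\mathbb P_{\rho,G},\,Q_\rho^{\otimes G}\big)\le3\sqrt\alpha\qquad\text{for all }\rho\in\{2,\dots,R\}.$$

*Proof.* **Step 1: a random graph.** Let $G_0$ contain each edge independently with probability $D/d$. Obtain $G$ by deleting every edge that lies on a cycle of $G_0$ of length at most $2g$.

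An edge of $G_0$ is deleted with probability at most $\sum_{l\le g}D^{2l-1}/d\le2/D$. Some row degree exceeds $2D$ with probability at most $de^{-D/3}$, and $\log d=2g\log D\le\log^2D$. So the conditions on size and degrees hold with probability at least $0.9$.

For every edge set $F$, we have $\mathbb P(F\subseteq G)\le(D/d)^{|F|}$. This probability is zero if $F$ has a cycle of length at most $2g$.

**Step 2: expansion of the likelihood ratio.** Fix $\rho$, and let

$$\Omega=\{\|U\|_{\rm op}^2\le2d/\rho,\ \|V\|_{\rm op}^2\le2d/\rho\}.$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $\rho\times\rho$ matrices have norm at most $1$ and their sum has mean $\mu I$, then the sum has norm above $2\mu$ with probability at most $\rho(e/4)^\mu$. This gives

$$\beta\triangleq\mathbb P(\Omega^c)\le2Re^{-d/(3R)}.$$

With norms in $L^2(Q_\rho^{\otimes F})$, define

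$$w(F)=\Big\|\mathbb E_{U,V}\prod_{e\in F}\phi_{z_e}(y_e)\Big\|^2,\qquad\widetilde w(F)=\Big\|\mathbb E_{U,V}\mathbf 1_\Omega\prod_{e\in F}\phi_{z_e}(y_e)\Big\|^2 .$$

Let primes denote an independent copy of $(U,V)$, and write $H_e=H(z_e,z'_e)$. Then

$$w(F)=D^{-|F|}\,\mathbb E\prod_{e\in F}H_e,\qquad\widetilde w(F)=D^{-|F|}\,\mathbb E\,\mathbf 1_\Omega\mathbf 1_{\Omega'}\prod_{e\in F}H_e .$$

The likelihood ratio of $\mathbb P_{\rho,G}$ to $Q_\rho^{\otimes G}$ is $\mathbb E_{U,V}\prod_{e\in G}(1+\phi_{z_e}(y_e))$. Inserting $\mathbf 1_\Omega$ changes it by $\beta$ in $L^1$. When the product is expanded, the terms indexed by different sets $F$ are orthogonal, and the constant term is $1-\beta$. Hence

$$\mathrm{TV}\big(\mathbb P_{\rho,G},Q_\rho^{\otimes G}\big)\le\beta+\tfrac12\sqrt{\Sigma_\rho},\qquad\Sigma_\rho\triangleq\sum_{\emptyset\ne F\subseteq G}\widetilde w(F).\tag{5}$$

We bound the mean of $\Sigma_\rho$ over $G$, splitting the sum at $m_0=\lceil3R^2/\alpha\rceil$ edges. Note that $|H|\le R^2$ by Lemma 3.

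**Step 3: sets with at most $m_0$ edges.** Since $\|\phi_z\|^2=H(z,z)/D\le1$, we have $\widetilde w(F)\le2w(F)+2\beta^2$. There are at most $d^{3m_0}$ such sets, and $2\beta^2d^{3m_0}\le\alpha/R$ because $d\ge R^{2C_0}$. It remains to sum $(D/d)^{|F|}w(F)$ over nonempty $F$ with no cycle of length at most $2g$.

Let $\mathsf H$ be the symmetric integral operator on the product of two spheres with kernel

$$\big((u,u'),(v,v')\big)\mapsto H\big(\rho\langle u,v\rangle,\rho\langle u',v'\rangle\big).$$

The main term of this kernel is $s\rho^2\langle u\otimes u',v\otimes v'\rangle$. As $u\otimes u'$ has covariance $I/\rho^2$, the main term has $\rho^2$ nonzero eigenvalues, all equal to $s$. By Lemma 3,

$$\|\mathsf H\|_{\rm op}\le2s,\qquad\|\mathsf H\|_{\rm HS}\le s\rho+s\le R .$$

Since $\int\phi_z\,\omega=0$, the kernel has mean zero in either argument. So $w(F)=0$ whenever $F$ has a vertex of degree one. Also, $w$ is nonnegative and multiplicative over connected components. The required sum is therefore at most $e^{S}-1$, where $S$ is the same sum restricted to connected $F$ of minimum degree at least two. These graphs are of two kinds.

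*Cycles.* There are at most $d^{2l}$ cycles of length $2l$, and each contributes $d^{-2l}\,\mathrm{tr}\,\mathsf H^{2l}$. Only $l>g$ occurs, so their total is at most

$$R^2\sum_{l>g}(2s)^{2l-2}\le2R^2(2\alpha)^{2g}R^{-4}\le\alpha/R .$$

*Graphs with $a\ge1$ more edges than vertices.* Such a graph has $b$ vertices of degree at least three, where $1\le b\le2a$. They are joined by $a+b\le3a$ paths, possibly closed, whose inner vertices have degree two.

Integrating out the inner vertices of a path of length $l$ leaves the kernel of $\mathsf H^l$. This kernel is bounded by $R^2$ for $l=1$ and by $R^4(2s)^{l-2}$ for $l\ge2$. These bounds sum over $l$ to at most $3R^4$.

The graph is specified by $b$, the sides of these $b$ vertices, the endpoints and lengths of the paths, and the labels of its $|F|-a$ vertices. There are at most $d^{|F|-a}$ labelings. As $a\le m_0=R^{O(1)}$, the total is at most

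$$\sum_{a=1}^{m_0}d^{-a}\cdot2a\cdot4^a\,(4a^2\cdot3R^4)^{3a}\le\sum_{a\ge1}\left(\frac{R^{O(1)}}d\right)^a\le\alpha/R .$$

Thus $S\le2\alpha/R$. The sets with at most $m_0$ edges contribute at most $2(e^{2\alpha/R}-1)+\alpha/R\le7\alpha/R$ to $\mathbb E\Sigma_\rho$.

**Step 4: sets with more than $m_0$ edges.** Since $\widetilde w\ge0$ and $|2H_e/d|\le1$, their contribution is at most

$$\begin{aligned}2^{-m_0}\sum_{F}\Big(\frac{2D}d\Big)^{|F|}\widetilde w(F)&=2^{-m_0}\,\mathbb E\,\mathbf 1_\Omega\mathbf 1_{\Omega'}\prod_{e\in[d]^2}\Big(1+\frac{2H_e}d\Big)\\&\le2^{-m_0}\,\mathbb E\,\mathbf 1_{\Omega'}\exp\Big(\frac2d\sum_eH_e\Big)\ \le\ 2^{-m_0}\sqrt{E_1E_2},\end{aligned}$$

where

$$E_1=\mathbb E\,\mathbf 1_{\Omega'}\exp\Big(\frac{4s}d\sum_ez_ez'_e\Big),\qquad E_2=\mathbb E\exp\Big(\frac4d\sum_eH_0(z_e,z'_e)\Big).$$

To bound $E_1$, fix $(U',V')$ in $\Omega'$ and put $W=\sum_jv_jv_j'^{\top}$. Then $\sum_ez_ez'_e=\rho^2\sum_iu_i^\top Wu'_i$. A uniform unit vector satisfies $\mathbb Ee^{\langle x,u\rangle}\le e^{|x|^2/(2\rho)}$. Using this for $U$ and then for $V$ gives, for every matrix $\Theta$,

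$$\mathbb E_U\exp\Big(\frac{4s}d\sum_ez_ez'_e\Big)\le\exp\Big(\frac{16s^2\rho^2}d\|W\|_F^2\Big),\qquad\mathbb E_Ve^{\langle\Theta,W\rangle}\le\exp\Big(\frac d{\rho^2}\|\Theta\|_F^2\Big).$$

Now use $e^{x\|W\|_F^2}=\mathbb E_\Theta e^{\sqrt{2x}\langle\Theta,W\rangle}$ with $\Theta$ standard Gaussian. This gives $E_1\le(1-64s^2)^{-\rho^2/2}\le2^{R^2}$.

To bound $E_2$, let $\Gamma$ be the $d\times d$ matrix with entries $H_0(z_e,z'_e)$, so that $\|\Gamma\|_F\le sd$. The kernel $H_0$ also has mean zero in either argument. Symmetrize first over rows and then over columns, with independent Rademacher vectors $\epsilon$ and $\epsilon'$. Replacing these by Gaussian vectors can only increase the moment generating function, so

$$E_2\le\mathbb E\exp\Big(\frac{16}d\epsilon^\top\Gamma\epsilon'\Big)\le\mathbb E\det\Big(I-\frac{256}{d^2}\Gamma^\top\Gamma\Big)^{-1/2}\le(1-256s^2)^{-1/2}\le2 .$$

The large sets therefore contribute at most $2^{R^2-m_0}\le\alpha/R$.

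**Step 5: choice of $G$.** We have shown that $\mathbb E\sum_\rho\Sigma_\rho\le8\alpha$. With probability at least $1/2$, every $\Sigma_\rho$ is thus at most $16\alpha$. Some $G$ has this property and also meets the conditions of Step 1. For this graph, (5) is at most $\beta+2\sqrt\alpha\le3\sqrt\alpha$. ∎

### B.3 The priors are indistinguishable

Fix the graph $G$ of Lemma 4. Under $\nu_\rho$, the matrix $M$ is $\eta\rho\,UV^\top$, bordered by one zero row and one zero column.

The entries of $G$ receive conditionally independent intensities $\lambda_e$ as in Section B.1. The corner entry $(d+1,d+1)$ receives intensity $2T$, and all other entries receive intensity zero. We set

$$\Lambda=\sum_e\lambda_e,\qquad\pi_e=\lambda_e/\Lambda .$$

With binary ratings, this is an instance of rank at most $\rho$.

Call *Poisson data* the words of all entries, including the corner. The word at the corner is independent of everything else and has the same law for all $\rho$. By Chebyshev's inequality, its length is at least $T$ except with probability $2/T$.

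Arrange all the observations in random order and keep the first $T$. Given the instance and a total count of at least $T$, these are $T$ independent observations from the instance. A fixed randomized map thus turns the Poisson data into a sample of size $T$. The resulting joint law of instance and sample is correct up to $2/T$ in total variation.

We have $|G|\le2Dd=2D^{2g+1}$ and $h^{J+1}=D^{-2g-2}$. By Lemmas 3 and 4, the laws of $T$ observations under $\nu_\rho$ and $\nu_{\rho'}$ are within distance

$$6\sqrt\alpha+2|G|h^{J+1}+\frac4T\le6\sqrt\alpha+\frac4D+\frac4T\le0.01 .$$

This proves the first part of Proposition 2.

### B.4 Each prior is hard to estimate

We use Theorem 2 of Carlen et al. (2004). Let $\rho\ge2$, and let $\mu_0$ be the uniform law on the unit sphere of $\mathbb R^\rho$. For every law $\mu$ on the sphere, the divergences of its $\rho$ coordinate marginals from those of $\mu_0$ sum to at most $2\,\mathrm{KL}(\mu,\mu_0)$. Averaging over orthonormal bases gives

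$$\mathbb E_v\,\mathrm{KL}(\mu^v,\mu_0^v)\le\frac2\rho\,\mathrm{KL}(\mu,\mu_0),\tag{6}$$

where $v$ is uniform and $\mu^v$ is the marginal of $\mu$ in the direction $v$.

By Section B.3, we may assume that $\widehat M$ is computed from the Poisson data, at a cost of $2/T$ in probability. Fix $e=(i,j)\in G$. Let $\mathcal F_e$ be generated by $V$, the words at all entries other than $e$, and the estimator's randomness. Let $\mu_e$ be the law of $u_i$ given $\mathcal F_e$.

Given $V$, the rows are independent. So $\mu_e$ depends only on the other words of row $i$ and on the vectors $v_{j'}$ with $j'\ne j$. In particular, $\mu_e$ is independent of $v_j$.

The mean of $\mathrm{KL}(\mu_e,\mu_0)$ is the mutual information, given $V$, between $u_i$ and at most $2D$ conditionally independent words. Hence

$$\mathbb E\,\mathrm{KL}(\mu_e,\mu_0)\le2D\,\mathbb E_z\mathrm{KL}(P_z,Q_\rho)\le2\,\mathbb EH(z,z)\le4s\rho .$$

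By (6), the law of $z_e$ given $\mathcal F_e$ has mean divergence at most $8s$ from $\omega$. By Pinsker's inequality, its mean total variation distance from $\omega$ is at most $2\sqrt\alpha$. Together with (3), this shows that an $\mathcal F_e$-measurable number lies within $\alpha\eta\sqrt\rho$ of $M_e$ with probability at most $4\sqrt\alpha$.

When the word at $e$ is empty, $\widehat M_e$ coincides with such a number, namely the estimate computed after erasing that word. By (4), the word is nonempty with probability at most $\lambda_0\le\sqrt\alpha$. Therefore

$$\mathbb P\big(|\widehat M_e-M_e|\le\alpha\eta\sqrt\rho\big)\le5\sqrt\alpha .$$

Consider the following three events.

- At most $|G|/8$ entries of $G$ are estimated within $\alpha\eta\sqrt\rho$. By Markov's inequality, this fails with probability at most $40\sqrt\alpha$.
- At least $3|G|/8$ entries are light. Their number is binomial, so this fails with probability at most $16/|G|$.
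- The total intensity satisfies $\Lambda\le6T/\alpha$. Since $\mathbb E\Lambda\le2T+4R^2d\le6T$, this fails with probability at most $\alpha$.

These failure probabilities and $2/T$ sum to less than $0.01$. When all three events hold, at least $|G|/4$ light entries are poorly estimated, and

$$\ell(\widehat M)\ge\frac{|G|}4\cdot\frac{\lambda_0}{\Lambda}\cdot\alpha^2\eta^2\rho\ \ge\ \frac{\alpha^3}{24}\cdot\frac{s\rho d}T .$$

With (2), this proves the second part of Proposition 2. ∎

### B.5 Proof of Theorem 2

Take the priors of Proposition 2 with $T=\lceil100n/K\rceil$. Draw a uniform permutation $\sigma$ of $[K]$. Independently for each $i$, draw the instance at position $\sigma(i)$ from $\nu_{r_i}$.

Say that $i$ is *opened* when the strategy asks for observation number $T+1$ at position $\sigma(i)$. Let $O_i$ be the event that this ever happens. At most $K/100$ indices are opened.

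For $i\ne j$, let $E_{ij}$ be the event that $i$ is opened at a time when $j$ has not been. Given $\sigma$, this event is determined by the first $T$ observations at the two positions, the observation streams at the other positions, and the strategy's randomness.

Exchanging $\sigma(i)$ and $\sigma(j)$ changes the law of these data by at most $0.02$ in total variation. The exchange preserves the law of $\sigma$, and it turns the event $E_{ij}$ into $E_{ji}$. Hence

$$\mathbb P(E_{ij})\le\mathbb P(E_{ji})+0.02\le\mathbb P(O_j)+0.02 .$$

On $O_i$, the event $E_{ij}$ holds for every $j$ that is never opened, and there are at least $0.99K$ such $j$. Summing over $j$ gives

$$0.99K\,\mathbb P(O_i)\le0.01K+0.02K,$$

so $\mathbb P(O_i)\le0.04$.

Outside $O_i$, the output at position $\sigma(i)$ coincides with a function of its first $T$ observations and of variables that, given $\sigma$, are independent of that instance and its observations. The second part of Proposition 2 then gives

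$$\mathbb P\left(\ell_{\sigma(i)}<c\gamma\,\frac{r_id}T\right)\le0.05\qquad\text{for every }i.\tag{7}$$

For $p=\infty$, apply (7) to an index with the largest $r_i$. For finite $p$, Markov's inequality shows that, with probability at least $0.9$, the indices for which the event in (7) occurs carry at most half of $\sum_ir_i^p$. In both cases, with probability at least $0.9$,

$$\mathcal L_n^p\ge\frac{c\gamma}2\cdot\frac{d\,\|\mathbf r\|_p}{T}\ge\frac{c\gamma}{202}\cdot\frac{Kd\,\|\mathbf r\|_p}n .$$

This probability is an average over the permutation and the instances, so the bound holds for at least one fixed choice of them. ∎
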